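\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Dt}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\EK}{\mathrm{EK}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
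\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Accuracy of transport costs in the ensemble Kalman update]{Limits on the accuracy of transport costs in the Mean-Field Ensemble Kalman Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The analysis step of the mean-field ensemble Kalman filter (MFEnKF) arises from the variational form of Bayes theorem by perturbing the observation and replacing the Kullback--Leibler divergence with a covariance-weighted transport cost. Hoffmann, Park and Stuart, who gave this derivation, raised the problem of choosing the cost. We study how much any other choice can gain in one analysis step, for linear observations with Gaussian noise. The cost may depend on the prior in any way.

First, suppose that the posteriors satisfy a uniform Poincar\'e inequality. We show that the MFEnKF error in the posterior mean and covariance is at most $\Lambda(1+r)$ times the worst error of any cost over a neighborhood of observation models. Here $r$ is the signal-to-noise ratio, and $\Lambda$ depends only on the dimension, the Poincar\'e constant and the size of the neighborhood. Secondly, the growth in $r$ is sharp. For non-Gaussian, strongly log-concave priors whose potential has bounded derivatives of orders two and higher, fully observed with noise of size $\sigma\to0$, the covariance-weighted and Bregman costs have relative errors of order $\sigma$ and $\sigma^2$. A cost built from a Nash isometric immersion attains $\sigma^3$, and no cost does better uniformly over noise covariances within a factor of two. Finally, we allow any update that sees the data only through the perturbed observation, tuned to a single observation model. For sub-Gaussian priors the least total variation error is $\exp(-\Theta(R^2))$, where $R$ is the distance to the nearest complex zero of the evidence. For scalar observations and atomless priors, transport costs attain this order.
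\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A filter alternates between propagating the law of the state and conditioning it on a new observation. The second operation, the analysis step, is a Bayesian inverse problem. The ensemble Kalman filter \cite{Evensen,BLE} solves it approximately, by moving each particle toward a randomly perturbed copy of the observation. For non-Gaussian priors this leaves an error that survives the limit of infinitely many particles \cite{LMT,ESS}. We ask how much of that error can be removed while keeping the variational structure of the method.

Let the state $X\in\R^d$ have prior law $\hat\pi$, with mean $\hat m$ and covariance $\hat C\succ0$, and let
\begin{equation}\label{eq:obs}
Y=HX+\xi,\qquad \xi\sim N(0,\Gamma),
\end{equation}
where $H\in\R^{k\times d}$, $\Gamma\succ0$, and $\xi$ is independent of $X$. Given a cost $c$, with optimal transport cost $\OT_c$, consider the update that solves
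\begin{equation}\label{eq:var}
\min_{\nu}\Bigl(\OT_c(\nu,\hat\pi)+\frac12\int_{\R^d}|Hx+\eta-y|_\Gamma^2\,d\nu(x)\Bigr)
\end{equation}
and averages the minimizer over $\eta\sim N(0,\Gamma)$. Hoffmann, Park and Stuart \cite[Theorem 2.5]{HPS} proved that the covariance-weighted cost
\[
c_\EK(x,\hat x)=\tfrac12|x-\hat x|_{\hat C}^2
\]
gives the analysis step of the mean-field ensemble Kalman filter (MFEnKF). They pose the choice of $c$ as a problem \cite[Section 1.3.1]{HPS} and motivate $c_\EK$ through functional inequalities. For $\hat\pi\propto e^{-U}$ with $U$ convex, they also point to the Bregman cost
\[
c_{\rm Br}(x,\hat x)=U(x)-U(\hat x)-\nabla U(\hat x)\cdot(x-\hat x)
\]
as a closer substitute for the Kullback--Leibler divergence \cite[Remark 2.4]{HPS}.

The cost $c_\EK$ uses only the covariance of the prior, while a general cost is a free function of $2d$ variables. One might therefore expect a large improvement, or even an exact update. Our three results describe what is possible.
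\begin{itemize}
\item[\textbf{(C1)}] If the posteriors satisfy a uniform Poincar\'e inequality, then no cost improves on the MFEnKF error in the mean and covariance, throughout a neighborhood of observation models, by more than a constant times $1+r$. Here $r$ is the signal-to-noise ratio, and the constant depends on the dimension, the Poincar\'e constant and the neighborhood size (Theorem~\ref{thm:main}). The comparison holds for each prior separately.
\item[\textbf{(C2)}] For fully observed non-Gaussian priors that are strongly log-concave and smooth in the sense of Assumption~\ref{ass:smooth}, the best order of accuracy in small noise, over such a neighborhood, is exactly three. We construct a cost of order three in every dimension. The costs $c_\EK$ and $c_{\rm Br}$ have orders one and two (Theorem~\ref{thm:order}). In particular the growth in $r$ in \textbf{(C1)} is sharp.
\item[\textbf{(C3)}] Even when tuned to one observation model, no update that uses $y$ only through $y-\eta$ is exact, unless $HX$ is Gaussian. For sub-Gaussian priors we determine the least error of such updates up to constants in the exponent (Theorem~\ref{thm:zeros}).
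\end{itemize}

Sections~\ref{ssec:notation} and~\ref{ssec:setting} fix notation and define the errors. Section~\ref{ssec:summary} explains the results and Section~\ref{ssec:lit} relates them to earlier work. We prove \textbf{(C1)} and \textbf{(C2)} in Section~\ref{sec:costs}, and \textbf{(C3)} in Section~\ref{sec:tuned}. Appendix~\ref{app:nash} supplies the isometric immersion needed for \textbf{(C2)}.

\subsection{Notation}\label{ssec:notation}
For $M\succ0$ put $|v|_M^2=v^TM^{-1}v$, and let $W_2(\cdot,\cdot;M)$ be the 2-Wasserstein distance for this norm. We omit $M$ when $M=I$. The Gaussian with the mean and covariance of $\mu$ is $\G\mu$. Gelbrich's inequality \cite{Gelbrich} states that
\begin{equation}\label{eq:gelbrich}
W_2(\G\mu,\G\nu;M)\le W_2(\mu,\nu;M).
\end{equation}
The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a complex measure, $\|\mu\|_{TV}$ is the total mass of $|\mu|$. The letters $G,G'$ denote standard Gaussian vectors independent of all other variables. The letter $\Lambda$ denotes a positive constant that may change from line to line, and whose dependence is specified in each statement.

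\subsection{Setting}\label{ssec:setting}

\subsubsection{Transport Updates}
A \emph{cost} is a Borel function $c:\R^d\times\R^d\to(-\infty,\infty]$. It may depend on $\hat\pi$ in any way, but not on $y$ or $\eta$. Minimizing \eqref{eq:var} jointly over $\nu$ and the coupling leaves the first marginal free, so the problem separates over particles. We take the separated problem as the definition of the update:
\[
X^c\in\argmin_x\Bigl(c(x,\hat X)+\tfrac12|Hx+\eta-y|_\Gamma^2\Bigr),
\]
where $\hat X\sim\hat\pi$ is independent of $\eta$. Adding a function of $\hat x$ to $c$ has no effect.

The observation model enters through the information matrix $S=H^T\Gamma^{-1}H$ and the statistic $\theta=H^T\Gamma^{-1}y$. In these variables $X^c=T_S(\theta+S^{1/2}G,\hat X)$, where
\begin{equation}\label{eq:T}
T_S(\theta,\hat x)\in\argmin_x\Bigl(c(x,\hat x)+\tfrac12x^TSx-\theta\cdot x\Bigr).
\end{equation}
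We require only that the update be defined. That is, for $\hat\pi$-almost every $\hat x$, the minimum is finite and attained for all $S$ under consideration and all $\theta\in\range S$, and $T$ is a jointly Borel choice of minimizer. No convexity or continuity of $c$ is assumed.

Write $\pi^c_{S,\theta}$ for the law of $X^c$. The posterior is
\[
\bar\pi_{S,\theta}(dx)\propto e^{\theta\cdot x-x^TSx/2}\,\hat\pi(dx),
\]
and under \eqref{eq:obs} the statistic is $\Theta=SX+S^{1/2}G'$.

\subsubsection{Errors}
The Kalman covariance and the signal-to-noise ratio are
\[
P_S=(\hat C^{-1}+S)^{-1},\qquad r=\|\hat C^{1/2}S\hat C^{1/2}\|.
\]
We measure errors in the metric weighted by $P_S$, averaged over the data:
\begin{equation}\label{eq:errors}
\Wcal_c(S)^2=\E\,W_2^2(\pi^c_{S,\Theta},\bar\pi_{S,\Theta};P_S),\qquad
\Ecal_c(S)^2=\E\,W_2^2(\G\pi^c_{S,\Theta},\G\bar\pi_{S,\Theta};P_S).
\end{equation}
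The integrands are $+\infty$ when $\pi^c_{S,\Theta}$ has no second moment. Both errors are relative to the Kalman spread and are invariant under linear changes of coordinates. The error $\Ecal_c$ sees only the mean and covariance. By \eqref{eq:gelbrich}, $\Ecal_c\le\Wcal_c$, so every lower bound for $\Ecal_c$ is one for $\Wcal_c$. We write $\Ecal_\EK$ and $\Ecal_{\rm Br}$ for the two costs above.

In \eqref{eq:var} the cost stands in for the divergence from the prior, which does not involve $H$ or $\Gamma$. A cost should therefore serve a range of observation models, as $c_\EK$ and $c_{\rm Br}$ do. We test it only on the one-sided neighborhood
\begin{equation}\label{eq:nbhd}
\Ncal_\tau(S)=\{S':\ S\preceq S'\preceq S+\tau P_S^{-1}\},\qquad 0<\tau\le1.
\end{equation}
These models raise the Kalman precision by a factor of at most $1+\tau$. The cost may be chosen with knowledge of $S$ and $\tau$.

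\subsection{Summary of Main Results}\label{ssec:summary}

\subsubsection{Contribution \textbf{(C1)}}
If the posteriors satisfy Assumption~\ref{ass:poincare} with constant $K$, then every cost obeys
\begin{equation}\label{eq:main}
\Ecal_\EK(S)\le \Lambda K^2d^{3/2}\,\frac{1+r}{\tau}\,\sup_{S'\in\Ncal_\tau(S)}\Ecal_c(S'),
\end{equation}
with $\Lambda$ universal. The reason is a conservation law. Add a scalar observation with precision $t$ and statistic $\vt$. Whatever the cost, each minimizer solves the inviscid Burgers equation in $(t,\vt)$, and averaging over the perturbation adds a viscous term. The posterior mean and variance satisfy the same balance without that term. The mismatch is the third posterior cumulant, so the error of every cost controls this cumulant. The Poincar\'e inequality shows that the cumulant in turn controls the MFEnKF error.

\subsubsection{Contribution \textbf{(C2)}}
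Under Assumption~\ref{ass:smooth}, for non-Gaussian $\hat\pi$ and $\sigma\to0$,
\[
\Ecal_\EK(\sigma^{-2}I)\asymp\sigma,\qquad
\Ecal_{\rm Br}(\sigma^{-2}I)\asymp\sigma^2,\qquad
\inf_c\ \sup_{\sigma^{-2}I\preceq S\preceq2\sigma^{-2}I}\Ecal_c(S)\asymp\sigma^3.
\]
The third order is reached by giving the random force $\nabla_xc(x,\hat X)$ mean $\nabla U(x)$ and covariance $D^2U(x)$ at every $x$. The Bregman cost has the right mean, but its covariance is constant in $x$. Prescribing the covariance of a random gradient is the isometric immersion problem, here for the metric $D^2U$.

\subsubsection{Contribution \textbf{(C3)}}
Fix $(H,\Gamma)$, and let $R$ be the distance, in units of the noise, from $\E Y$ to the nearest complex zero of the density of $Y$. For sub-Gaussian priors, the least expected total variation error $\Tcal$ of an update based on $y-\eta$ satisfies
\[
\Lambda^{-1}e^{-3R^2}\le\Tcal\le\Lambda e^{-R^2/\Lambda},
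\]
where $\Lambda$ depends on $k$ and the sub-Gaussian constant. We realize the upper bound by a transport cost when $k=1$ and the prior has no atoms. This shows that the supremum in \eqref{eq:main} cannot be dropped (Remark~\ref{rmk:example}).

\subsection{Literature}\label{ssec:lit}

The MFEnKF update generally differs from the Bayes update \cite{LMT,ESS}, and its error is bounded above in near-Gaussian settings in \cite{CHSV}. The paper \cite{HPS} shows that, in linear detectable models in continuous time, the difference between the two filters decays at large times. The closest optimality result is due to Jorgensen and Marzouk \cite{JM}. They show that the ensemble Kalman update is exact on an essentially maximal set of joint laws, among affine maps whose linear part does not depend on the data. Our competitors are nonlinear, and we compare the sizes of errors. The nonlinear couplings of \cite{SBM} use the true and simulated observations separately, and so fall outside our class.

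Sampling by minimizing a randomly perturbed objective is known as randomized maximum likelihood or randomize-then-optimize \cite{Kitanidis,OHR,BSHL}. Outside the linear-Gaussian case, specific objectives are corrected by weights or a Metropolis step; see \cite{BDOR}. Our lower bounds cover all uncorrected objectives that consist of the perturbed linear misfit and an independent random regularizer, since the proofs use nothing about $\hat X$ except its independence.

Related questions have been studied for point estimates. Gribonval \cite{Gribonval} showed that, at a fixed noise level, the posterior mean minimizes a penalized least squares objective. Liu \cite{Liu} asks whether one deterministic regularizer can do this at two noise levels, and obtains lower bounds from a compatibility relation between the two proximal maps. That is the nearest precedent for \textbf{(C1)}. In our problem both the regularizer and the data are randomized, the target is a distribution, and the lower bound is matched with the MFEnKF error. The Hamilton--Jacobi equations for minimizers and for posterior means are classical, and are compared in \cite{DL}. The cumulant equations that we use are familiar from stochastic localization \cite{Eldan}.

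The immersion in \textbf{(C2)} combines Nash's spirals \cite{Nash} with G\"unther's perturbation argument \cite{Gunther}. Appendix~\ref{app:nash} only records that these give uniform bounds on $\R^d$. In \textbf{(C3)}, the passage from a zero-free region to near-Gaussianity comes from Cram\'er's decomposition theorem and its stability theory; see \cite{LO}.

\section{The Accuracy of Arbitrary Transport Costs}\label{sec:costs}

After stating the assumptions in Section~\ref{ssec:prelim}, we prove the key estimate in Section~\ref{ssec:scalar}. It is one-dimensional. Section~\ref{ssec:main} applies it conditionally on the data to obtain \eqref{eq:main}, and Section~\ref{ssec:small} treats small noise.

\subsection{Preliminaries}\label{ssec:prelim}

\begin{assumption}\label{ass:poincare}
The prior has all exponential moments. There is $K\ge1$ such that, for all $S\succeq0$, all $\theta\in\R^d$ and all smooth $f$,
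\[
\Var_{\bar\pi_{S,\theta}}(f)\le K\int\nabla f^TP_S\nabla f\,d\bar\pi_{S,\theta}.
\]
\end{assumption}

\begin{assumption}\label{ass:smooth}
The prior is $\hat\pi\propto e^{-U}$, where $U$ is smooth, $D^2U\succeq\lambda I$ for some $\lambda>0$, and each derivative of $U$ of order at least two is bounded.
\end{assumption}

\begin{remark}\label{rmk:ass}
Assumption~\ref{ass:poincare} allows multimodal priors. It holds in the following two cases.

(i) Let $\hat\pi\propto e^{-U-b}$, with $D^2U\succeq(K_1\hat C)^{-1}$, $K_1\ge1$, and $b$ bounded. Then $D^2U+S\succeq(K_1P_S)^{-1}$. The Brascamp--Lieb inequality and the bounded perturbation principle \cite{BGL} give $K=K_1e^{\sup b-\inf b}$. In particular, Assumption~\ref{ass:smooth} implies Assumption~\ref{ass:poincare}.

(ii) Let $\hat\pi$ be the law of $x_0+W+\Sigma^{1/2}G$, with $\Sigma\succ0$ and $|W|_\Sigma\le b$ almost surely. Each posterior is a mixture of Gaussians with covariance $M=(\Sigma^{-1}+S)^{-1}\preceq P_S$. Their means are a common translate of $M\Sigma^{-1}W$, and $|M\Sigma^{-1}W|_M\le b$. The convolution of $N(0,I)$ with a law supported in a ball of radius $b$ has Poincar\'e constant at most $e^{4b^2}$ \cite{BGMZ}. Hence $K=e^{4b^2}$ works.
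\end{remark}

\subsection{One Additional Scalar Observation}\label{ssec:scalar}

Let $\mathcal O=(0,1)\times\R$, with coordinates $(t,\vt)$. In this subsection primes denote $\partial_\vt$, dots denote $d/dt$, and all constants are universal.

A \emph{scalar scheme} is a jointly measurable random function $T(t,\vt,\omega)$ with the following property. For almost every $\omega$ there is a finite convex function $u$ on $\mathcal O$ having $(-T^2/2,\,T)$ as a subgradient at every point. Given $g\sim N(0,1)$ independent of $\omega$, let $a(t,\vt)$ and $V(t,\vt)$ be the mean and variance of
\[
\tilde T=T(t,\vt+\sqrt t\,g,\omega).
\]

\begin{lemma}\label{lem:burgers}
If $\E\tilde T^2$ is locally integrable on $\mathcal O$, then in the sense of distributions
\begin{equation}\label{eq:scheme}
\partial_ta+\tfrac12(a^2+V)'=\tfrac12a''.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\omega$ and $g$. The function $\tilde u(t,\vt)=u(t,\vt+\sqrt t\,g)$ is locally Lipschitz. Almost everywhere, $\tilde u'=\tilde T$ and $\partial_t\tilde u=-\frac12\tilde T^2+\frac{g}{2\sqrt t}\tilde T$. Equality of the mixed distributional derivatives gives
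\[
\partial_t\tilde T+\tfrac12(\tilde T^2)'=\tfrac1{2\sqrt t}(g\tilde T)'.
\]
Since $\E|g\tilde T|\le(\E\tilde T^2)^{1/2}$, Fubini's theorem lets us take expectations in the weak form.

For almost every $t$, the convolution of $\E|T(t,\cdot,\omega)|$ with $N(0,t)$ is finite almost everywhere. Up to a Gaussian factor it is a Laplace transform, so it is finite everywhere. We may therefore differentiate $a$ under the convolution, which gives $\E[g\tilde T]=\sqrt t\,a'$. This proves \eqref{eq:scheme}.
\end{proof}

Now let $\nu$ be a law on $\R$ with all exponential moments, and define
\[
Z(t,\vt)=\int e^{\vt x-tx^2/2}\,\nu(dx),\qquad
\kappa_j=\partial_\vt^j\log Z,\qquad m=\kappa_1,\qquad
p=\frac{Z\,e^{-\vt^2/2t}}{\sqrt{2\pi t}}.
\]
If $x\sim\nu$ and $\xi\sim N(0,1)$ are independent, then $tx+\sqrt t\,\xi$ has density $p(t,\cdot)$. The $\kappa_j(t,\vt)$ are the cumulants of $x$ given $tx+\sqrt t\,\xi=\vt$. From $\partial_tZ=-\frac12Z''$ we get
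\begin{equation}\label{eq:bayes}
\partial_tm+\tfrac12(m^2+\kappa_2)'=0.
\end{equation}
If a scheme had $a=m$ and $V=\kappa_2$, then \eqref{eq:scheme} and \eqref{eq:bayes} would force $\kappa_3=m''=0$. The next result makes this quantitative, with linear dependence on the error.

\begin{proposition}\label{prop:skew}
Suppose that $\kappa_2\le1$ on $[0,1]\times\R$. For any scalar scheme, put
\[
w^2=(a-m)^2+\bigl(\sqrt V-\sqrt{\kappa_2}\bigr)^2,\qquad w\ge0.
\]
Then the third cumulant of $\nu$ satisfies
\[
\kappa_3(0,0)^2\le\Lambda\iint_{\mathcal O}w^2p\,d\vt\,dt.
\]
\end{proposition}

\begin{proof}
Since $(\log Z)''\le1$, each centered posterior has Laplace transform at most $e^{s^2/2}$ at $s$. Hence each $\kappa_j$, $j\ge2$, is bounded by a constant depending only on $j$. It therefore suffices to prove that $|\kappa_3(0,0)|\le\Lambda\eps$ whenever $\iint w^2p\le\eps^2$ and $0<\eps\le1$.

\emph{Step 1: the error equation.} Let $\Dt=\partial_t+m\partial_\vt$, $e=a-m$ and $f=e^2+V-\kappa_2$. Then
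\[
|e|\le w,\qquad |f|\le2w+w^2.
\]
As $p$ is positive and continuous, $a^2+V\le2(m^2+\kappa_2+w^2)$ is locally integrable. Subtracting \eqref{eq:bayes} from \eqref{eq:scheme} gives $\kappa_3=2\partial_te+(2me+f)'-e''$. Thus, for $\zeta\in C_c^\infty(\mathcal O)$,
\begin{equation}\label{eq:weak}
\iint\zeta\kappa_3=-\iint\bigl(e\,(2\Dt\zeta+\zeta'')+f\zeta'\bigr).
\end{equation}

\emph{Step 2: a reproducing formula.} Let $\mathsf L=\Dt+\frac12\partial_\vt^2$. Equation \eqref{eq:bayes} reads $\mathsf Lm=0$. Differentiating it shows that, for $j\ge2$, $\Dt\kappa_j$ is a polynomial in cumulants of order at least two, and so is bounded. In particular,
\[
\mathsf L\kappa_2=-\kappa_2^2,\qquad
\mathsf L\kappa_3=-3\kappa_2\kappa_3,\qquad
\mathsf L(\kappa_2\kappa_3)=(\kappa_4-4\kappa_2^2)\kappa_3.
\]
If $q$ is smooth and $q,q',q'',\Dt q$ are bounded, then
\[
\frac d{dt}\int qp\,d\vt=\E\bigl[(\partial_tq+xq'+\tfrac12q'')(t,tx+\sqrt t\,\xi)\bigr]=\int(\mathsf Lq)\,p\,d\vt.
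\]
So $F(t)=\int\kappa_3p\,d\vt$ has bounded derivative, and $\ddot F=\int(12\kappa_2^2-3\kappa_4)\kappa_3p\,d\vt$. By bounded convergence, $F(0+)=\kappa_3(0,0)$.

Take $\chi(t)=t(1-t^2)^3$. Both $\chi$ and $\ddot\chi$ vanish at $0$ and $1$, while $\dot\chi(0)=1$ and $\dot\chi(1)=0$. Integration by parts gives $F(0+)=\int_0^1(\chi\ddot F-\ddot\chi F)\,dt$, that is,
\begin{equation}\label{eq:reproduce}
\kappa_3(0,0)=\iint h\kappa_3p,\qquad h=\chi\,(12\kappa_2^2-3\kappa_4)-\ddot\chi.
\end{equation}
The weight $h$ satisfies
\begin{equation}\label{eq:h}
|h|+|h'|+|h''|\le\Lambda t(1-t),\qquad|\Dt h|\le\Lambda.
\end{equation}
The factor $t$ will absorb the singularity of $p$ at $t=0$.

\emph{Step 3: the test function.} Put $n=(\vt-tm)/\sqrt t$. This is the conditional mean of $\xi$, so $\int n^4p\,d\vt\le3$. Direct differentiation gives
\begin{gather*}
\frac{p'}p=-\frac n{\sqrt t},\qquad
\frac{p''}p=\frac{n^2-1}t+\kappa_2,\qquad
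\frac{\Dt p}p=\frac{n^2-1}{2t}-\frac{\kappa_2}2,\\
n'=\frac{1-t\kappa_2}{\sqrt t},\qquad
n''=-\sqrt t\,\kappa_3,\qquad
\Dt n=-\frac n{2t}+\frac{\sqrt t\,\kappa_3}2.
\end{gather*}
Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Choose $\beta_j\in C_c^\infty((0,1);[0,1])$ with $\beta_j\to1$ pointwise and $|\dot\beta_j|\le\Lambda/(t(1-t))$. Set
\[
\zeta=\beta_j(t)\,\psi(\eps n)\,h\,p.
\]
Since $n'\ge(1-t)/\sqrt t$, the support of $\zeta$ is compact in $\mathcal O$. By \eqref{eq:h} and the formulas above, uniformly in $j$ and $\eps$,
\[
|\Dt\zeta|+|\zeta''|\le\Lambda(1+n^2)p,\qquad
|\zeta'|\le\Lambda(1+|n|)\mathbf 1_{\{|n|\le2/\eps\}}\,p.
\]
Hence \eqref{eq:weak} and the Cauchy--Schwarz inequality give
\[
\Bigl|\iint\zeta\kappa_3\Bigr|\le\Lambda\iint\Bigl((1+n^2)w+\frac{w^2}\eps\Bigr)p\le\Lambda\eps.
\]
Let $j\to\infty$. The limit of $\iint\zeta\kappa_3$ differs from \eqref{eq:reproduce} by at most $\Lambda\iint\mathbf 1_{\{|n|>1/\eps\}}p\le\Lambda\eps^4$.
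\end{proof}

\subsection{Near-Optimality of the Covariance-Weighted Cost}\label{ssec:main}

\begin{theorem}\label{thm:main}
There is a universal constant $\Lambda$ such that, under Assumption~\ref{ass:poincare}, for every $S\succeq0$, every $\tau\in(0,1]$ and every cost $c$,
\[
\Ecal_\EK(S)\le\Lambda K^2d^{3/2}\,\frac{1+r}\tau\,\sup_{S'\in\Ncal_\tau(S)}\Ecal_c(S').
\]
\end{theorem}

\begin{proof}
Call the supremum $\eps$, and assume it is finite. Choose coordinates in which $P_S=I$. Let $m(\theta)$, $C(\theta)$ and $\kappa(\theta)$ be the mean, covariance and third cumulant tensor of $\bar\pi_{S,\theta}$. Then $\nabla m=C$ and $\nabla C=\kappa$. Inside expectations these are evaluated at $\Theta$.

\emph{Step 1: the error of $c$ controls $\kappa$.} Fix a unit vector $z$, and put $v=(\tau/K)^{1/2}z$ and $S_t=S+tvv^T$ for $0<t<1$. Then $S_t\in\Ncal_\tau(S)$. We realize the statistic and the perturbation for $S_t$ as
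\[
\Theta+(t\,v\cdot X+\sqrt t\,\xi)\,v\qquad\text{and}\qquad S^{1/2}G+\sqrt t\,g\,v,
\]
with $\xi$ and $g$ independent standard normals.

Condition on $\Theta=\theta$, and let $\nu$ be the law of $v\cdot X$ under $\bar\pi_{S,\theta}$. The scalar posteriors of Section~\ref{ssec:scalar} are the laws of $v\cdot X$ under $\bar\pi_{S_t,\theta+\vt v}$. Their variances are at most $Kv^TP_{S_t}v\le\tau\le1$. With $\omega=(\hat X,G)$, define
\[
T(t,\vt,\omega)=v\cdot T_{S_t}(\theta+S^{1/2}G+\vt v,\hat X).
\]
This is a scalar scheme. Indeed, by \eqref{eq:T}, $(-T^2/2,T)$ is a subgradient of
\[
u(t,\vt)=\max_x\Bigl(\vt\,v\cdot x-\tfrac t2(v\cdot x)^2+(\theta+S^{1/2}G)\cdot x-\tfrac12x^TSx-c(x,\hat X)\Bigr),
\]
which is finite and is a maximum of affine functions of $(t,\vt)$.

The corresponding $\tilde T$ is $v\cdot X^c$ for the model $S_t$. So $w$ is the $W_2$ distance between the images under $x\mapsto v\cdot x$ of the two Gaussians in \eqref{eq:errors}. Since $(v\cdot x)^2\le(\tau/K)|x|_{P_{S_t}}^2$,
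\[
w(t,\vt)^2\le\frac\tau K\,W_2^2\bigl(\G\pi^c_{S_t,\theta+\vt v},\G\bar\pi_{S_t,\theta+\vt v};P_{S_t}\bigr).
\]
Apply Proposition~\ref{prop:skew} and average over $\Theta$. This gives $\E\,\kappa[v,v,v]^2\le\Lambda(\tau/K)\eps^2$, or equivalently $\E\,\kappa[z,z,z]^2\le\Lambda(K/\tau)^2\eps^2$. By polarization, each of the $d^3$ entries of $\kappa$ is a combination of at most eight values $\kappa[z,z,z]$, with universally bounded coefficients. Therefore
\begin{equation}\label{eq:kappa}
\E\|\kappa\|_F^2\le\Lambda d^3(K/\tau)^2\eps^2.
\end{equation}

\emph{Step 2: $\kappa$ controls the MFEnKF error.} As $\hat C^{-1}+S=I$, the matrices $S$ and $\hat C$ commute, and $S\hat CS+S=S\hat C\preceq rI$. Tensorizing the Poincar\'e inequalities of $X$ and $G'$ gives
\begin{equation}\label{eq:PI}
\Var f(\Theta)\le\E\bigl[\nabla f^T(KS\hat CS+S)\nabla f\bigr]\le Kr\,\E|\nabla f|^2.
\end{equation}

The MFEnKF output is $P_S(\hat C^{-1}\hat X+\theta+S^{1/2}G)$. Its covariance is $P_S=I$ and its mean is $\ell(\theta)=\hat C^{-1}\hat m+\theta$. The residual $X-\ell(\Theta)$ is centered, is uncorrelated with $\Theta$, and has covariance $I$. Thus $\ell$ is the best affine approximation of $m$ in mean square, and
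\[
B:=I-\E C=\E\bigl[(m-\ell)(m-\ell)^T\bigr],\qquad0\preceq B\preceq I.
\]
Apply \eqref{eq:PI} to the entries of $C(\theta)$, and then to those of $m(\theta)-(\E C)\theta$. We obtain
\[
\E\|C-\E C\|_F^2\le Kr\,\E\|\kappa\|_F^2,\qquad
\tr B\le Kr\,\E\|C-\E C\|_F^2.
\]
Using $\|C^{1/2}-I\|_F\le\|C-I\|_F$ and $\|B\|_F^2\le\tr B$, we conclude that
\begin{align*}
\Ecal_\EK(S)^2&=\E|m-\ell|^2+\E\|C^{1/2}-I\|_F^2\\
&\le2\tr B+\E\|C-\E C\|_F^2\le(2K^2r^2+Kr)\,\E\|\kappa\|_F^2.
\end{align*}
Together with \eqref{eq:kappa}, this proves the theorem.
\end{proof}

The constant does not deteriorate as the prior approaches a Gaussian. The comparison therefore holds uniformly along the filter studied in \cite{HPS}.

\begin{corollary}\label{cor:filter}
Consider the discrete-time MFEnKF \cite[(1.2)]{HPS} for a linear signal with matrix $A$ and Gaussian noise covariance $\Sigma\succ0$. Suppose that $(H,A)$ is detectable and the initial law has compact support. There is $\Lambda$, independent of $n\ge1$ and of the past observations, such that when the $n$th forecast law is taken as the prior, every cost satisfies
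\[
\Ecal_\EK(S)\le\Lambda\sup_{S'\in\Ncal_1(S)}\Ecal_c(S').
\]
\end{corollary}

\begin{proof}
The forecast covariances $\hat C_n$ are deterministic and converge \cite[Propositions 3.1 and 3.8]{HPS}, so $r$ is bounded. Given the past observations, the forecast is $\Psi_nX_0$ plus an independent Gaussian with covariance at least $\Sigma$, where $\Psi_n$ is a deterministic matrix. Since $\Psi_n\Cov(X_0)\Psi_n^T\preceq\hat C_n$ and $X_0$ is bounded, $\Psi_n(X_0-\E X_0)$ is bounded uniformly in $n$. By Remark~\ref{rmk:ass}(ii), so is $K$.
\end{proof}

\subsection{The Small-Noise Limit}\label{ssec:small}

Under Assumption~\ref{ass:smooth}, Lemma~\ref{lem:nash} provides $\iota:\R^d\to\R^N$, with bounded derivatives of orders one to three, such that
\[
D\iota^TD\iota=D^2U.
\]
Let $F_1$ be the distribution function of the first marginal of $\hat\pi$, and put $\phi_j(\hat x)=\sqrt2\cos(j\pi F_1(\hat x_1))$ for $1\le j\le N$. Then $\phi(\hat X)$ is bounded and centered, with identity covariance. Define
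\begin{equation}\label{eq:cstar}
c_*(x,\hat x)=U(x)-\phi(\hat x)\cdot\iota(x).
\end{equation}
This cost depends only on the prior. It is continuous and coercive in $x$, and is nonnegative after adding a constant. It need not be smallest on the diagonal.

\begin{theorem}\label{thm:order}
Let Assumption~\ref{ass:smooth} hold, and put $J=\E D^2U(X)$. For all sufficiently small $\sigma>0$, with constants depending only on $\hat\pi$, the following hold.
\begin{enumerate}
\item[(i)] $\Ecal_\EK(\sigma^{-2}I)=\sigma\bigl(\E|\nabla U(X)-\hat C^{-1}(X-\hat m)|^2\bigr)^{1/2}+O(\sigma^2)$.
\item[(ii)] $\Ecal_{\rm Br}(\sigma^{-2}I)=\frac12\sigma^2\bigl(\E\|D^2U(X)-J\|_F^2\bigr)^{1/2}+O(\sigma^3)$.
\item[(iii)] $\Ecal_{c_*}(S)\le\Wcal_{c_*}(S)\le\Lambda\sigma^3$ for all $S\succeq\sigma^{-2}I$.
\item[(iv)] If $\hat\pi$ is not Gaussian, then the leading coefficients in \textup{(i)} and \textup{(ii)} are positive. Moreover every cost, even one depending on $\sigma$, satisfies
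\[
\sup_{\sigma^{-2}I\preceq S\preceq2\sigma^{-2}I}\Ecal_c(S)\ge\sigma^3/\Lambda.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S\succeq\sigma^{-2}I$ and $L=S^{-1/2}$, so that $\|L\|\le\sigma$. Put $y=S^{-1}\theta$ and write $x=y+Lz$. Then $|Lz|_{P_S}=(1+O(\sigma^2))|z|$, so we may compute Euclidean distances in $z$. Below, $O(\sigma^j)$ denotes a term each of whose $L^p$ norms, at fixed $y$, is at most $\sigma^j$ times a polynomial in $|y|$. The data $Y=X+LG'$ have uniformly bounded moments, so these bounds survive averaging. Set
\[
q=L\nabla U(y),\qquad A=LD^2U(y)L,\qquad B=I+A.
\]

\emph{The posterior.} In the variable $z$ its potential is $\frac12|z|^2+U(y+Lz)$, whose Hessian is at least $I$. The gradient of this potential differs from $Bz+q$ by at most $\Lambda\sigma^3|z|^2$. The Talagrand and log-Sobolev inequalities \cite[Proposition 2.1]{HPS} bound the squared $W_2$ distance from such a measure by the relative Fisher information. Hence the posterior is within $O(\sigma^3)$, in $W_2$, of
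\[
\gamma_y=N(-B^{-1}q,B^{-1}).
\]
By \eqref{eq:gelbrich}, so is its Gaussian projection.

\emph{Proof of (i).} For $L=\sigma I$, the MFEnKF output in the variable $z$ has mean $-\sigma\hat C^{-1}(y-\hat m)+O(\sigma^3)$ and covariance $I+O(\sigma^2)$. Compare it with $\gamma_y$, and use $Y=X+\sigma G'$ and the Lipschitz continuity of $\nabla U$.

\emph{Expansion of the minimizer.} Consider any cost of the form \eqref{eq:cstar}, where $\iota$ has bounded derivatives of orders one to three and $\phi=\phi(\hat X)$ is centered with all moments finite. Every minimizer satisfies
\[
z+L\nabla U(y+Lz)=G+LD\iota(y+Lz)^T\phi.
\]
Taking the inner product with $z$ and using the monotonicity of $\nabla U$ gives $|z|\le|G|+|q|+\Lambda\sigma|\phi|$. The equation then gives $z=G+O(\sigma)$. By Taylor expansion,
\begin{equation}\label{eq:expand}
Bz=-q+G+\alpha+\beta G+O(\sigma^3),\qquad
\alpha=L\nabla(\phi\cdot\iota)(y),\quad\beta=LD^2(\phi\cdot\iota)(y)L.
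\end{equation}
The terms $\alpha=O(\sigma)$ and $\beta=O(\sigma^2)$ are centered and independent of $G$.

\emph{Proof of (ii).} Up to a function of $\hat x$, the Bregman cost has $\iota(x)=x$ and $\phi=\nabla U(\hat X)$. Integration by parts gives $\E\phi=0$ and $\Cov\phi=J$. By \eqref{eq:expand} and \eqref{eq:gelbrich}, the Gaussian projection of the output is within $O(\sigma^3)$ of the Gaussian with mean $-B^{-1}q$ and covariance
\[
B^{-1}(I+\sigma^2J)B^{-1}=B^{-1}+\sigma^2\bigl(J-D^2U(y)\bigr)+O(\sigma^4).
\]
For symmetric $M_1,M_2$ of norm at most $\Lambda\sigma^2$, Taylor expansion of the Gaussian formula for $W_2^2$ gives
\[
W_2^2\bigl(N(0,I+M_1),N(0,I+M_2)\bigr)=\tfrac14\|M_1-M_2\|_F^2+O(\sigma^6).
\]
Since $D^2U$ is Lipschitz, (ii) follows.

\emph{Proof of (iii).} For $c_*$ we have $\Cov\alpha=A$, with the deterministic bounds $|\alpha|\le\Lambda\sigma$ and $\|\beta\|\le\Lambda\sigma^2$. The density of $N(a,I+M)$ relative to $N(0,I)$ is a smooth function of $(a,M)$ near zero, with values in $L^2(N(0,I))$. For $|a|\le\Lambda\sigma$ and $\|M\|\le\Lambda\sigma^2$ it equals
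\[
1+a\cdot z+\tfrac12\tr\bigl[(M+aa^T)(zz^T-I)\bigr]
\]
up to an error of norm at most $\Lambda\sigma^3$.

Take $(a,M)=(\alpha,2\beta+\beta^2)$ and average over $\hat X$. The relative density of $G+\alpha+\beta G$ is then $1+\frac12\tr[A(zz^T-I)]$, up to an error of norm at most $\Lambda\sigma^3$. Taking $(a,M)=(0,A)$ shows the same for $N(0,B)$. As $B\succeq I$, the density of $N(0,I)$ relative to $N(0,B)$ is at most $(\det B)^{1/2}$. Thus the $\chi^2$ divergence of the law of $G+\alpha+\beta G$ from $N(0,B)$ is at most $\Lambda\sigma^6$, and so is the Kullback--Leibler divergence. Talagrand's inequality bounds the $W_2$ distance by $\Lambda\sigma^3$. By \eqref{eq:expand}, the output is within $O(\sigma^3)$ of $\gamma_y$, which proves (iii).

\emph{Proof of (iv).} Either leading coefficient vanishes only if $U$ is quadratic. Apply Theorem~\ref{thm:main} with $S=\sigma^{-2}I$, $\tau=1/2$ and $r=\|\hat C\|\sigma^{-2}$. For small $\sigma$, every member of $\Ncal_{1/2}(S)$ is at most $2\sigma^{-2}I$. The lower bound now follows from (i).
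\end{proof}

\begin{remark}
For each non-Gaussian prior satisfying Assumption~\ref{ass:smooth}, parts (i) and (iii) show that $c_*$ improves on $c_\EK$ by a factor of order at least $\sigma^{-2}\asymp r$. So the factor $1+r$ in Theorem~\ref{thm:main} cannot be replaced by any function that is $o(r)$ as $r\to\infty$.
\end{remark}

\section{Updates Tuned to a Single Observation Model}\label{sec:tuned}

We now fix $(H,\Gamma)$ and enlarge the class of methods. After rescaling and translating, assume that $\Gamma=I$ and that the law $\mu$ of $HX$ is centered. Write $\bar\pi_y$ for the posterior, $\varphi_s$ for the density of $N(0,sI_k)$, and $\varphi=\varphi_1$.

A \emph{perturbed-observation update} is a Markov kernel $Q$ from $\R^k$ to $\R^d$, applied to $y-\eta$. Its output and error are
\[
\pi^Q_y=\int Q(v,\cdot)\,\varphi(y-v)\,dv,\qquad
\Tcal(Q)=\E\|\pi^Q_Y-\bar\pi_Y\|_{TV}.
\]
Every transport update is of this form. So is every rule that applies a nonlinear function to $\hat X$ and the innovation $y-\eta-H\hat X$. The evidence $p=\mu*\varphi$ extends to an entire function on $\CP^k$, and we put
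\[
R=\inf\{|z|:\ z\in\CP^k,\ p(z)=0\}\in(0,\infty].
\]

\begin{theorem}\label{thm:zeros}
Let $\hat\pi$ have finite second moments.
\begin{enumerate}
\item[(i)] The radius $R$ is finite unless $\mu$ is Gaussian, possibly degenerate. Every $Q$ satisfies
\[
\Tcal(Q)\ge\tfrac12\,4^{-k}\exp\bigl(-\E|HX|^2-3R^2\bigr).
\]
\item[(ii)] If $\E\exp(|HX|^2/K_0)\le2$, then $\inf_Q\Tcal(Q)\le\Lambda e^{-R^2/\Lambda}$, where $\Lambda$ depends only on $k$ and $K_0$.
\item[(iii)] If moreover $k=1$, $H\ne0$ and $\hat\pi$ has no atoms, then \textup{(ii)} holds with the infimum restricted to transport updates.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(i)}]
For real $a,b,x$,
\begin{equation}\label{eq:complexphi}
\varphi(a+ib-x)=\varphi(a-x)\,e^{-ib\cdot(a-x)+|b|^2/2}.
\end{equation}
In particular $|p(z)|\le e^{|z|^2/2}$. If $p$ has no zeros, then $\log p$ is entire with real part at most $|z|^2/2$, so it is a polynomial of degree at most two. Then $p$ is a Gaussian density, and taking Fourier transforms shows that $\mu$ is Gaussian.

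Suppose now that $p(a+ib)=0$. Let $f(x)=e^{-ib\cdot x}$ on $\R^k$, and $g(v)=\int f(Hx)\,Q(v,dx)$, so that $|g|\le1$. The entire function
\[
F=p\cdot(g*\varphi)-(f\mu)*\varphi
\]
equals $p(y)(\pi^Q_y-\bar\pi_y)(f\circ H)$ at real $y$. Hence $\|F\|_{L^1(\R^k)}\le\Tcal(Q)$. The identities
\[
\varphi(y-x)\varphi(y-v)=\varphi_2(x-v)\,\varphi_{1/2}\bigl(y-\tfrac{x+v}2\bigr),\qquad\varphi=\varphi_{1/2}*\varphi_{1/2}
\]
show that $F$ is the convolution of $\varphi_{1/2}$ with a complex measure of norm at most $2$. Its Fourier transform therefore satisfies
\[
|\mathcal FF(s)|\le\min\bigl(\Tcal(Q),\,2e^{-|s|^2/4}\bigr)\le\sqrt{2\Tcal(Q)}\,e^{-|s|^2/8}.
\]
Fourier inversion, continued analytically, gives
\[
|F(a+ib)|\le2^k(2\pi)^{-k/2}\sqrt{2\Tcal(Q)}\,e^{2|b|^2}.
\]
On the other hand, $p(a+ib)=0$ and \eqref{eq:complexphi} give $|F(a+ib)|=e^{|b|^2/2}p(a)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
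p(a)\ge(2\pi)^{-k/2}e^{-(|a|^2+\E|HX|^2)/2}.
\end{equation}
Thus $2\Tcal(Q)\ge4^{-k}\exp(-\E|HX|^2-|a|^2-3|b|^2)$. Choose a zero of modulus $R$.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
The conditional law of $X$ given $HX$ is the same under the prior and the posterior. Composing a kernel with this conditional law reduces the problem to $H=I$ and $\hat\pi=\mu$. We may assume that $R$ exceeds a large constant, since $\Tcal(Q)\le2$. If $R=\infty$, run the argument with arbitrarily large finite radii. Call a quantity \emph{negligible} if it is at most $\Lambda e^{-R^2/\Lambda}$.

The idea is to cancel the real perturbation of $y$ by an imaginary one. This produces a signed kernel, which we show is nearly positive.

\emph{Step 1: the logarithm of the evidence.} On $|z|<R$, let $\ell=\log p$ be the branch that is real at real points. Then $\Re\ell\le R^2/2$, and $\ell(0)\ge-\Lambda$ by \eqref{eq:jensen}. The Borel--Carath\'eodory inequality on complex lines through $0$ gives $|\ell|\le\Lambda R^2$ on $|z|\le3R/4$. By Cauchy's estimates,
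\begin{equation}\label{eq:third}
\|D^3\ell(z)\|\le\Lambda/R\qquad(|z|\le R/2).
\end{equation}
The derivatives of $p$ are bounded on $\R^k$, so $\nabla\ell(0)$ and $D^2\ell(0)$ have norm at most $\Lambda$. The sub-Gaussian assumption gives $p(y)\le\Lambda e^{-|y|^2/\Lambda}$ on $\R^k$. For a real unit vector $e$ and $0<s\le R/2$, it follows that
\[
s^2e^TD^2\ell(0)e\le\ell(se)+\ell(-se)-2\ell(0)+\Lambda s^3/R\le\Lambda-s^2/\Lambda+\Lambda s^3/R.
\]
Fix $s$ large and then take $R$ large. We get $D^2\ell(0)\preceq-2\lambda I$ for a constant $\lambda>0$. By \eqref{eq:third}, there is a constant $\delta\in(0,\frac14)$ such that $\lambda I\preceq-\Re D^2\ell(z)\preceq\Lambda I$ for $|z|\le2\delta R$. Taylor's formula in the imaginary direction then gives
\begin{equation}\label{eq:growth}
|p(w+ib)|\ge p(w)\,e^{\lambda|b|^2/2}\qquad(w,b\in\R^k,\ |w|,|b|\le\delta R).
\end{equation}

\emph{Step 2: a positive oscillatory integral.} For real $u$ and $|w|\le\delta R$, define
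\[
I(w,u)=\int_{|b|\le\delta R}\frac{e^{(w+ib)\cdot u}}{p(w+ib)}\,db,\qquad\rho(u)=I(0,u).
\]
These are real, by the symmetry $b\mapsto-b$. We claim that, for a small constant $\delta_1$ and $|u|,|w|\le2\delta_1R$,
\begin{equation}\label{eq:claim}
\rho(u)>0,\qquad\Bigl|\frac{I(w,u)}{\rho(u)}-1\Bigr|\text{ is negligible},\qquad(\log\rho)''(u)<0\ \text{ if }k=1.
\end{equation}

Let $\Phi(z)=z\cdot u-\ell(z)$. On the real ball of radius $\delta R$ we have $\lambda I\preceq D^2\Phi\preceq\Lambda I$, and $|\nabla\Phi(0)|\le\Lambda+|u|$. For small $\delta_1$ and large $R$, $\Phi$ therefore has a real critical point $w_*$ with $|w_*|\le3\delta_1R/\lambda$. For a monomial $P$ of degree at most two, put
\[
I_P(w)=\int_{|b|\le\delta R}P(w+ib-w_*)\,e^{\Phi(w+ib)-\Phi(w_*)}\,db.
\]
By the Cauchy--Riemann equations and the divergence theorem, $\nabla I_P$ is an integral over the sphere $|b|=\delta R$. Along the segment from $w$ to $w_*$, \eqref{eq:growth} bounds its integrand by
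\[
\Lambda R^2\exp\bigl(\Lambda\delta_1^2R^2-\lambda\delta^2R^2/2\bigr),
\]
with $\Lambda$ independent of $\delta_1$. Fixing $\delta_1$ small makes $|I_P(w)-I_P(w_*)|$ negligible.

At $w_*$, the exponent is $-\frac12b^TD^2\Phi(w_*)b+O(|b|^3/R)$ by \eqref{eq:third}. Its real part is at most $-\lambda|b|^2/2$ by \eqref{eq:growth}. Hence
\[
I_P(w_*)=\int_{\R^k}P(ib)\,e^{-b^TD^2\Phi(w_*)b/2}\,db+O(1/R).
\]
For $P=1$ this is at least $1/\Lambda$, which gives the first two assertions in \eqref{eq:claim}. For $k=1$,
\[
(\log\rho)''(u)=\frac{I_{z^2}(0)}{I_1(0)}-\Bigl(\frac{I_z(0)}{I_1(0)}\Bigr)^2=-\frac1{\Phi''(w_*)}+O(1/R)<0.
\]

\emph{Step 3: the kernel.} Let $\delta_2=\delta_1\min(1,K_0^{-1/2})$. For $|v|\le\delta_2R$ define the probability measure
\begin{equation}\label{eq:Q}
Q(v,dx)\propto\mathbf 1_{\{|x|\le\delta_1R\}}\,e^{-|x|^2/2}\rho(x-v)\,\mu(dx).
\end{equation}
For other $v$, use the nearest point of this ball.

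For complex $|z|<R$, the measure $\bar\pi_z(dx)=\varphi(z-x)\mu(dx)/p(z)$ has mass one and is holomorphic in $z$. For $|v|\le\delta_2R$ set
\[
\tilde Q(v,dx)=\int_{|b|\le\delta R}\bar\pi_{v+ib}(dx)\,\varphi(b)\,db
=(2\pi)^{-k}e^{(|v|^2-|x|^2)/2}\,I(v,x-v)\,\mu(dx).
\]
The mass of $\tilde Q(v,\cdot)$ differs negligibly from one. By \eqref{eq:complexphi} and \eqref{eq:growth},
\begin{equation}\label{eq:dominate}
|\bar\pi_{v+ib}|\,\varphi(b)\le e^{-\lambda|b|^2/2}\,\bar\pi_v
\end{equation}
as measures. So the mass that $|\tilde Q(v,\cdot)|$ gives to $\{|x|>\delta_1R\}$ is at most
\[
\Lambda\,\mu(|x|>\delta_1R)/p(v)\le\Lambda\exp\bigl(-\delta_1^2R^2/K_0+\delta_2^2R^2/2\bigr),
\]
which is negligible. On $\{|x|\le\delta_1R\}$, \eqref{eq:claim} shows that $\tilde Q(v,\cdot)$ is a positive multiple of \eqref{eq:Q}, up to a negligible relative error. Therefore $\|Q(v,\cdot)-\tilde Q(v,\cdot)\|_{TV}$ is negligible.

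\emph{Step 4: the error.} Let $|y|\le\delta_2R/2$. Up to a negligible error in total variation,
\[
\pi^Q_y=\int_{|y+a|\le\delta_2R}\int_{|b|\le\delta R}\bar\pi_{y+a+ib}\,\varphi(a)\varphi(b)\,db\,da.
\]
The domain contains the complex ball $|a+ib|\le\delta_2R/2$, and the weight is radial. By the mean value property, that ball contributes $\bar\pi_y$ times its Gaussian measure, which differs negligibly from one. The rest is negligible by \eqref{eq:dominate}. Finally, $\mathbb P(|Y|>\delta_2R/2)$ is negligible.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Take $Q$ from \eqref{eq:Q}. By \eqref{eq:claim}, if $v<v'$ lie in $[-\delta_2R,\delta_2R]$, then $\rho(x-v')/\rho(x-v)$ is increasing on $|x|\le\delta_1R$. So $Q(v,\cdot)$ is stochastically nondecreasing in $v$. Its quantile function $q(v,s)$ is therefore bounded and nondecreasing in $v$.

Let $\Psi^*(\cdot,s)$ be the Legendre transform of the convex function $\Psi(v,s)=\int_0^vq(v',s)\,dv'$. The minimizers of
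\[
h\mapsto\Psi^*(h,s)-\tfrac12h^2+\tfrac12(h-v)^2
\]
form the subdifferential $\partial_v\Psi(v,s)$. This set contains $q(v,s)$, and is a singleton for all but countably many $v$.

Since $\hat\pi$ has no atoms, there are Borel functions $s_1,s_2$ such that $s_1(\hat X)$ and $s_2(\hat X)$ are independent and uniform on $(0,1)$. Choose a Borel map $\Xi$ with $H\Xi(h,s)=h$ for all $(h,s)$, such that $\Xi(h,\cdot)$ sends the uniform law to a version of the law of $X$ given $HX=h$. Define
\[
c(x,\hat x)=
\begin{cases}
\Psi^*(Hx,s_1(\hat x))-\frac12(Hx)^2&\text{if }x=\Xi(Hx,s_2(\hat x)),\\
+\infty&\text{otherwise.}
\end{cases}
\]
This cost is bounded below, because $\Psi^*\ge0$ and $\Psi^*(h,s)=\infty$ for $|h|>\delta_1R$. Its update is $\Xi\bigl(q(y-\eta,s_1(\hat X)),s_2(\hat X)\bigr)$, which is the update constructed in (ii).
\end{proof}

\begin{remark}\label{rmk:example}
The two notions of optimality can be very far apart. Let $d=k=1$, $H=\Gamma=1$, and
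\[
\hat\pi=\tfrac12N(-\eps,1)+\tfrac12N(\eps,1)
\]
with $\eps$ small. Then $p(z)\propto e^{-z^2/4}\cosh(\eps z/2)$, so $R=\pi/\eps$. The posterior mean is $y/2+(\eps/2)\tanh(\eps y/2)$. Its leading nonlinear term is $-\eps^4y^3/48$, so $\Ecal_\EK(1)\ge\eps^4/\Lambda$. By Theorem~\ref{thm:main} and Remark~\ref{rmk:ass}(ii), every cost satisfies
\[
\sup_{1\le S\le2}\Ecal_c(S)\ge\eps^4/\Lambda.
\]
On the other hand, the cost in Theorem~\ref{thm:zeros}(iii) has output in $[-R,R]$. A maximal coupling and the Cauchy--Schwarz inequality give $\Wcal_c(1)^2\le\Lambda R^2\Tcal(Q)^{1/2}$. For that cost,
\[
\Ecal_c(1)\le\Wcal_c(1)\le\Lambda\exp\bigl(-1/(\Lambda\eps^2)\bigr).
\]
\end{remark}

\begin{remark}\label{rmk:gumbel}
Both lower bounds depend on the perturbation $\eta$. Without it, the Gumbel-max construction \cite{MTM} gives an exact, though highly irregular, cost for every atomless prior. Encode in $\hat X$ a Poisson process $(X_i,E_i)$ on $\R^d\times(0,\infty)$ with intensity $\hat\pi(dx)\,dE$. Set $c(X_i,\hat X)=\log E_i$, and $c=+\infty$ elsewhere. Then the minimizer of $c(x,\hat X)+\frac12|Hx-y|_\Gamma^2$ has the posterior law, for all $H$, $\Gamma$ and $y$.
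\end{remark}

\section{Conclusions}

Under a uniform Poincar\'e inequality, in fixed dimension and at bounded signal-to-noise ratio, the covariance-weighted cost of \cite{HPS} recovers the posterior mean and covariance within a constant factor of any cost that must serve a range of observation models. For the smooth, strongly log-concave, non-Gaussian priors of Theorem~\ref{thm:order}, exactly two orders can be gained in small noise, and the Bregman cost gains one of them. Tuning to a single observation model can gain much more, but it gives the Bayes update only when the observed part of the prior is Gaussian.

The costs constructed here use full knowledge of the prior. They establish what is attainable, and we do not propose them as practical algorithms. We have not determined the best dependence on $d$ and $K$ in Theorem~\ref{thm:main}. We also do not know whether transport costs attain the upper bound of Theorem~\ref{thm:zeros} when $k\ge2$.

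\appendix

\section{An isometric immersion with bounded derivatives}\label{app:nash}

The argument below is that of Nash \cite{Nash} and G\"unther \cite{Gunther}, carried out in spaces of bounded functions on $\R^d$.

\begin{lemma}\label{lem:nash}
Let $M$ be a smooth field of symmetric $d\times d$ matrices on $\R^d$. Suppose that $M$ and each of its derivatives are bounded, and that $M\succeq\lambda I$ for some $\lambda>0$. Then there are $N$ and $\iota\in C_b^3(\R^d;\R^N)$ with $D\iota^TD\iota=M$.
\end{lemma}

\begin{proof}
Let $\mathcal Z=\{e_i+e_j:i\le j\}$. The matrices $nn^T$, $n\in\mathcal Z$, form a basis of the symmetric matrices. Put
\[
u(x)=(\cos n\cdot x,\ \sin n\cdot x)_{n\in\mathcal Z},\qquad M_0=Du^TDu=\sum_{n\in\mathcal Z}nn^T.
\]
The vectors $\partial_iu$ and $\partial_{ij}u$, $i\le j$, are linearly independent at every point. Indeed, a relation with coefficient vector $a$ and symmetric coefficient matrix $b$ gives $a\cdot n=n^Tbn=0$ for all $n\in\mathcal Z$. So the linear map $v\mapsto(\partial_iu\cdot v,\ \partial_{ij}u\cdot v)$ has a smooth periodic right inverse $E(x)$.

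\emph{Step 1: small perturbations of $M_0$.} The operator $(\Delta-1)^{-1}$ is bounded from $C_b^{1,1/2}(\R^d)$ to $C_b^{3,1/2}(\R^d)$ \cite{Krylov}. Hence
\begin{align*}
f_i(v)&=(\Delta-1)^{-1}(\Delta v\cdot\partial_iv),\\
f_{ij}(v)&=(\Delta-1)^{-1}\Bigl(2\sum_l\partial_{il}v\cdot\partial_{jl}v-2\Delta v\cdot\partial_{ij}v-\partial_iv\cdot\partial_jv\Bigr)
\end{align*}
are bounded quadratic maps on $C_b^{3,1/2}$. Applying $\Delta-1$ to both sides verifies that
\[
\partial_iv\cdot\partial_jv=\partial_if_j+\partial_jf_i+f_{ij}.
\]
If a symmetric matrix field $h$ is small in $C_b^{3,1/2}$, the contraction mapping theorem gives a solution of
\[
v=E\bigl(-f_i(v),\ \tfrac12(f_{ij}(v)-h_{ij})\bigr).
\]
For this $v$,
\[
\partial_i(u+v)\cdot\partial_j(u+v)-(M_0)_{ij}
=\partial_i(\partial_ju\cdot v)+\partial_j(\partial_iu\cdot v)-2\partial_{ij}u\cdot v+\partial_iv\cdot\partial_jv=h_{ij}.
\]

\emph{Step 2: reduction to a small perturbation.} For small $\delta>0$, the field $M-\delta^2M_0$ takes values in a compact set of positive definite matrices. Each positive definite matrix is congruent to $M_0$. It is therefore a positive combination of a basis of matrices of the form $nn^T$, and the coefficients stay positive nearby. A finite partition of unity by squares on the compact set gives
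\[
M(x)-\delta^2M_0=\sum_la_l(x)^2\,n_ln_l^T,
\]
with finitely many constant vectors $n_l$, and smooth bounded functions $a_l$ with bounded derivatives. The spirals
\[
w_l(x)=\omega^{-1}a_l(x)\bigl(\cos(\omega\,n_l\cdot x),\ \sin(\omega\,n_l\cdot x)\bigr)
\]
satisfy $Dw_l^TDw_l=a_l^2n_ln_l^T+\omega^{-2}\nabla a_l\nabla a_l^T$. For large $\omega$, Step 1 applies to
\[
h=-(\delta\omega)^{-2}\sum_l\nabla a_l\nabla a_l^T.
\]
The map $\iota=\bigl((w_l)_l,\ \delta(u+v)\bigr)$ then has the required properties.
\end{proof}

\end{document}
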